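\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\OP}{OP}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bo}{\mathbb{B}}

\title{On exact subdivisions and sharp stability\\ of cubic optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a cubic polynomial which is non-negative on a polyhedron has only
non-negative Bernstein coefficients on every piece of a suitable simplicial
subdivision. The polynomial may have zeros, and no regularity condition is
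needed. Moreover, the number of pieces is bounded in terms of the dimension and
the number of constraints alone. We deduce that every solvable cubic problem
over a polyhedron has an error bound with exponent $1/3$ and a \L{}ojasiewicz
gradient inequality with exponent $2/3$. Its solution map is locally
upper-H\"older stable with exponent $1/2$: always under linear perturbations of
the objective, and, if the problem is regular, under perturbations of the whole
objective and of the right-hand side. These exponents are sharp, whereas the
general estimates deteriorate exponentially with the dimension. We also obtain
an Eaves type theorem with finitely many test rays. All these results fail in
degree four.
\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\[
\text{minimize}\ \ f(x)\ \ \text{subject to}\ \ x\in K:=\{x\in\R^n: Ax\ge b\},
\]
where $A\in\R^{m\times n}$, the polyhedron $K$ is nonempty, and $f$ is a
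polynomial of degree at most three. We write $\OP(K,f)$ for the problem,
$\Sol(K,f)$ for its solution set, and $f^*$ for its infimum. We do not assume
that $f$ is convex or that $K$ is bounded.

Frank and Wolfe \cite{FW} showed that a quadratic function attains any finite
infimum on a polyhedron. Andronov, Belousov and Shironin \cite{ABS} extended
this to cubics; see also \cite{Kl19,BDH}. For quadratic problems there is, in
addition, a quantitative theory. It includes error bounds with exponent $1/2$
\cite{LS,LT} and upper-Lipschitz stability of solutions \cite{Kl85}. For
polynomials of any degree, Hieu \cite{Hieu} proved that the solution map is
locally upper-H\"older stable under a regularity condition at infinity. His
exponent is inherited from the error bound of Li, Mordukhovich and Pham
\cite{LMP}. The explicit exponents in \cite{LMP}, and in later work such as
\cite{BMN}, are exponentially small in $n$, also for cubics. One may therefore
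ask whether cubic problems, which share the existence theory of quadratic
problems, also share their good stability. We show that they do, and that both
facts come from one structure theorem.

That theorem concerns a classical certificate of non-negativity. Subdivide the
domain into simplices, write the polynomial as a form in the barycentric
coordinates of each simplex, and check that no coefficient is negative. Up to
positive factors, these are the Bernstein coefficients. Such a certificate
exists for a \emph{strictly} positive polynomial on a simplex \cite{BCR,Leroy}.
It underlies partition methods for copositive matrices and tensors
\cite{BD,CHQ} and the recent disjunctive certificates of strict copositivity
in \cite{ADHS}. In several variables, the known bounds on the number of
simplices grow as the minimum tends to zero. Sloth \cite{Sloth} found a
non-negative quartic with no certificate at all.

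Our main result (Theorem~\ref{thm:main}) is that neither difficulty occurs for
cubics. \emph{If $f^*$ is finite, then $f-f^*$ has such a certificate on $K$,
with a number of pieces that is bounded in terms of $n$ and $m$ alone.} In
particular, on a polytope the Bernstein lower bound is exact on a subdivision
whose size does not depend on the conditioning of $f$. We prove that the bound
exists, but we do not obtain an explicit estimate for it.

Two known facts follow at once: the theorem of \cite{ABS}, and the polyhedral
structure of the solution set (see \cite{AZ} and \cite[Lemma~3.2]{ADH}). The
other consequences are, to our knowledge, new. We determine the best exponent
in the error bound of every cubic problem. It is $1$, $1/2$ or $1/3$, and it
can be read off along line segments. We then show that the solution map is
upper-H\"older stable with exponent $1/2$ in every dimension. We also show
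that the linear perturbations which preserve solvability form a polyhedron.

The main proof follows the pattern of Zariski's approach to resolution of
singularities \cite{Za}: first solve the problem at one valuation, and then use
compactness. Here only linear changes of variables are allowed. The local step
shows that the dominant terms of a non-negative cubic are positive. A condition
of a similar kind appears in the work of Castle, Powers and Reznick \cite{CPR}
on P\'olya's theorem with zeros.

Section~\ref{sec:pre} fixes the notation and states the tools that we use.
Section~\ref{sec:sub} proves the subdivision theorem. Section~\ref{sec:exist}
treats the existence of solutions, and Section~\ref{sec:stab} treats error
bounds and stability.

\section{Preliminaries}\label{sec:pre}

Let $\R_3[x]$ be the space of polynomials of degree at most three, with the
Euclidean norm of the coefficients. We write $f_3$ for the homogeneous
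component of degree three of $f$, $\Bo$ for the closed unit ball, and $d(x,S)$
for the distance from $x$ to $S$. The asymptotic cone of $K$ is
$K_\infty=\{u:Au\ge0\}$. Following \cite{Hieu}, we call the cubic problem
$\OP(K,f)$ \emph{regular} if $\Sol(K_\infty,f_3)$ is bounded.

\begin{remark}\label{rk:reg}
If $f$ is bounded below on $K$, then $f_3\ge0$ on $K_\infty$, and
$\Sol(K_\infty,f_3)$ is the cone of zeros of $f_3$ in $K_\infty$. In this case
regularity means that $f_3>0$ on $K_\infty\setminus\{0\}$.
\end{remark}

We use Hoffman's bound \cite{Ho}: the distance from a point to the solution set
of a consistent linear system is at most a constant times the largest
violation, and the constant depends only on the matrix.

A \emph{generalized simplex} is a set
\begin{equation}\label{eq:P}
P=\Big\{\sum_{i\in V\cup W}\lambda_ip_i:\ \lambda\ge0,\
\sum_{i\in V}\lambda_i=1\Big\},
\end{equation}
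where $V\ne\emptyset$ and $W$ are disjoint index sets, and the vectors
$(1,p_i)$, $i\in V$, and $(0,p_j)$, $j\in W$, are linearly independent in
$\R^{n+1}$. The points $p_i$, $i\in V$, are the vertices of $P$. We call
$\lambda$ the \emph{coordinates} of a point of $P$. If $W=\emptyset$, they are
the barycentric coordinates of a simplex.

\begin{definition}
Let $F$ be a cubic form, and let $\widehat F$ be the symmetric trilinear form
with $\widehat F(u,u,u)=F(u)$. A polyhedral cone $D$ is \emph{$F$-positive} if
$\widehat F(u,u',u'')\ge0$ for all $u,u',u''\in D$.
\end{definition}

\begin{remark}\label{rk:pos}
The cone generated by $u_1,\dots,u_r$ is $F$-positive if and only if the form
$\lambda\mapsto F(\sum\lambda_iu_i)$ has non-negative coefficients. A
polyhedral subcone of an $F$-positive cone is $F$-positive. If $F$ is a sum of
products of three linear forms that are non-negative on $D$, then $D$ is
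$F$-positive.
\end{remark}

These notions make sense over any ordered field, and so do the theorems of
Minkowski--Weyl and Carath\'eodory. We need three standard facts about real
closed fields.
\begin{description}
\item[Transfer] (see \cite{Marker}). If $R\subset R'$ are real closed, then a
first-order statement about ordered fields with parameters in $R$ holds in $R$
if and only if it holds in $R'$. Also, a nonempty semi-algebraic subset of $R$
that is bounded above has a supremum in $R$.
\item[Compactness] (see \cite{Marker}). Consider a family of first-order
conditions, with parameters in a real closed field $R$, on finitely many
unknowns. If every finite subfamily has a solution in $R$, then the whole
family has a solution in a real closed extension of $R$.
\item[Hahn embedding] (see \cite{Kap,PC}). For a divisible ordered abelian
group $\Gamma$, let $\R((\Gamma))$ be the field of formal series
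$\sum_{\gamma\in\Gamma}a_\gamma t^\gamma$ with real coefficients and
well-ordered support. Order it by the sign of the first nonzero coefficient.
This field is real closed, and every real closed field embeds in such a field.
\end{description}

For positive elements of an ordered field, $a\ll a'$ means that $ka<a'$ for all
positive integers $k$. The \emph{natural valuation} $v$ is characterized by
$v(a)>v(a')\Leftrightarrow|a|\ll|a'|$. On $\R((\Gamma))$ it is the least
element of the support. Suppose that the field contains $\R$, and that $a,a'$
are nonzero with $v(a)=v(a')$. By the completeness of $\R$, there is then
$\rho\in\R$ such that
\begin{equation}\label{eq:res}
v(a-\rho a')>v(a).
\end{equation}

\section{The subdivision theorem}\label{sec:sub}

\subsection{A certificate at one point of an extension field}

In this subsection $R=\R((\Gamma))$ is a field as above, and $R'$ is a real
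closed extension of $R$. We call a tuple $z=(z_1,\dots,z_r)$ of positive
elements of $R'$ \emph{separated} if $v(z_i)\ne v(cz_j)$ whenever $i\ne j$ and
$0<c\in R$. Thus $z_i\le cz_j$ implies $z_i\ll cz_j$ for such $i,j,c$.

The first lemma is a form of a standard property of maximally complete valued
fields \cite[Chapter~12]{HHM}. We include the proof.

\begin{lemma}\label{lm:basis}
Every finite-dimensional $R$-linear subspace of $R'$ has a separated basis.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_r$ be a separated basis of a subspace $L$, where $r\ge0$, and
let $x\in R'\setminus L$. It suffices to extend this basis to $L+Rx$. For
$a_j\in R$, the nonzero elements $a_jz_j$ have distinct valuations, so
\begin{equation}\label{eq:min}
v\Big(\sum_ja_jz_j\Big)=\min_j\big(v(a_j)+v(z_j)\big).
\end{equation}

We first show that $v(x-w)$ attains a maximum over $w\in L$. The sets
\[
B_w=\{w'\in L: v(x-w')\ge v(x-w)\}=\{w'\in L: v(w'-w)\ge v(x-w)\}
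\]
are nonempty and totally ordered by inclusion. Write $w=\sum a_jz_j$ and
$w'=\sum a_j'z_j$. By \eqref{eq:min}, $w'\in B_w$ if and only if, for each $j$,
the series $a_j'$ and $a_j$ have the same coefficients on the initial segment
\[
\{\gamma\in\Gamma:\gamma+v(z_j)<v(x-w)\}.
\]
Since the sets $B_w$ are nested, these prescriptions are compatible as $w$
varies. Let $a_j^*$ have the prescribed coefficients on the union of the
segments, and zero coefficients elsewhere. Its support is well ordered, because
its intersection with each of these initial segments is well ordered. Hence
$w^*=\sum a_j^*z_j$ lies in every $B_w$ and maximizes $v(x-w)$.

Put $z_{r+1}=|x-w^*|$. If $v(z_{r+1})=v(cz_j)$ for some $j\le r$ and
$0<c\in R$, then \eqref{eq:res} gives $\rho\in\R$ with
$v(x-w^*-\rho cz_j)>v(x-w^*)$. This contradicts the choice of $w^*$. So
$(z_1,\dots,z_{r+1})$ is separated.
\end{proof}

Fix a separated tuple $z$, and let $Z=(Z_1,\dots,Z_r)$ be variables. A
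\emph{comparison} is an inequality $Z_i\le cZ_j$, with $0<c\in R$, that holds
at $Z=z$. We allow $i=j$. Let $\Sigma_z$ be the set of finite sums of products
of three linear forms that have coefficients in $R$ and are non-negative
at~$z$. The next lemma is the step that depends on the degree.

\begin{lemma}\label{lm:key}
Let $E$ be a finite set of comparisons, and let $G\in R[Z]$ be a cubic form.
If $G$ is non-negative at all points of $R^r_+$ that satisfy $E$, then
$G\in\Sigma_z$.
\end{lemma}

\begin{proof}
A \emph{term} is a cubic monomial multiplied by a positive element of $R$. For
terms $s,t$, write $s\preceq t$ if there are factorizations $s=s_1s_2s_3$ and
$t=t_1t_2t_3$ such that each factor is a positive $R$-multiple of a variable
and $s_l(z)\le t_l(z)$ for $l=1,2,3$. Two such factorizations of one term
differ only by order and scaling, so $\preceq$ is transitive. If $s\preceq t$,
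then
\begin{equation}\label{eq:tel}
t-s=(t_1-s_1)t_2t_3+s_1(t_2-s_2)t_3+s_1s_2(t_3-s_3)\in\Sigma_z.
\end{equation}
Furthermore,
\begin{equation}\label{eq:gap}
s\preceq t\ \text{ and }\ s,t\ \text{not proportional}
\quad\Longrightarrow\quad ks\preceq t\ \text{ for all integers }k\ge1.
\end{equation}
Indeed, some pair $s_l,t_l$ involves two different variables, and then
$s_l(z)\ll t_l(z)$.

Write $G=\sum_{t\in T}\pm t$, where $T$ consists of $M$ pairwise
non-proportional terms. By \eqref{eq:gap}, $\preceq$ is a partial order on $T$.
We claim that \emph{every maximal element of $T$ carries the sign $+$}.

The claim implies the lemma. Each $s\in T$ with the sign $-$ lies below a
maximal term $t_s$, and $t_s/M-s\in\Sigma_z$ by \eqref{eq:tel} and
\eqref{eq:gap}. Subtracting all these differences from $G$ leaves a form with
non-negative coefficients, which belongs to $\Sigma_z$.

To prove the claim, let $s\in T$ be maximal. We shall construct a point
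$\bar U\in R^r_+$ that satisfies $E$ and
\begin{equation}\label{eq:dom}
s(\bar U)>0,\qquad Mt(\bar U)\le s(\bar U)\quad\text{for all }
t\in T\setminus\{s\}.
\end{equation}
If $s$ carried the sign $-$, this would give $G(\bar U)<0$, contrary to the
hypothesis.

\medskip
\emph{Step 1: reduction to the variables of $s$.} Let $J$ be the set of indices
of these variables, so that $|J|\le3$. A chain of inequalities of $E$ leading
from $i$ to $j$ yields a comparison $Z_i\le cZ_j$, where $c$ is the product of
the constants along the chain. A closed chain has $c\ge1$, since $z$ is
positive. Hence, if there is a chain from $i$ to $j$, there is one with least
product $c_{ij}$. The empty chain gives $c_{ii}=1$. Put
$\gamma_{ij}=1/c_{ij}$, and put $\gamma_{ij}=0$ if there is no chain. Then
$\gamma_{ij}z_i\le z_j$.

For $U\in R^J$ with positive entries, define
\[
\bar U_j=\max_{i\in J}\gamma_{ij}U_i,\qquad j=1,\dots,r.
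\]
If $Z_j\le cZ_k$ belongs to $E$, then $\gamma_{ij}\le c\gamma_{ik}$ for all
$i$. So $\bar U$ satisfies $E$. Let $E'$ consist of the comparisons
$\gamma_{ij}Z_i\le Z_j$ with $i,j\in J$ and $\gamma_{ij}>0$. If $U$ satisfies
$E'$, then $\bar U_j=U_j$ for $j\in J$, and therefore $s(\bar U)=s(U)>0$.

For $t=aZ_{j_1}Z_{j_2}Z_{j_3}\in T\setminus\{s\}$, consider the nonzero
products
\[
w=Ma\prod_{l=1}^3\gamma_{i_lj_l}Z_{i_l},\qquad i_1,i_2,i_3\in J.
\]
The value $Mt(\bar U)$ is zero or one of the values $w(U)$. Each $w$ satisfies
$w\preceq Mt$. If $s\preceq w$, then $s\preceq Mt$, and \eqref{eq:gap} gives
$Ms\preceq Mt$. This means $s\preceq t$, which is impossible.

Collecting these products over all $t$, we obtain a finite set $T'$ of terms in
the variables of $s$, with $s\not\preceq w$ for all $w\in T'$. To get
\eqref{eq:dom}, it suffices to find a positive $U\in R^J$ that satisfies $E'$
and
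\begin{equation}\label{eq:w}
w(U)\le s(U)\quad\text{for all }w\in T'.
\end{equation}

\emph{Step 2: the inequalities that are comparisons.} If $w=cs$, then $c<1$
because $s\not\preceq w$, and \eqref{eq:w} holds for this $w$.

Suppose that $w/s=(cZ_i/Z_j)^k$ with $i\ne j$, $k\in\{1,2\}$ and $0<c\in R$.
If $z_j\le cz_i$, then $s\preceq w$. Hence $cz_i<z_j$, and for positive $U$ the
inequality $w(U)\le s(U)$ is equivalent to the comparison $cZ_i\le Z_j$. We add
this comparison to $E'$.

Positive elements of $R$ have roots of all orders. So this step covers every
$w\in T'$, except when $s$ has three distinct variables and $w$ is the cube of
a multiple of one of them. If there is no such exceptional term, we are done.
Indeed, $(z_i)_{i\in J}$ is a positive solution of $E'$ over $R'$, and transfer
gives one over $R$.

\medskip
\emph{Step 3: the cubes.} Now let $s=aZ_1Z_2Z_3$, and suppose that $T'$
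contains cubes. Renumber the variables so that $(cZ_1)^3$ is a cube in $T'$
with the largest value at $z$. For every other cube $(c'Z_i)^3\in T'$, add the
comparison $c'Z_i\le cZ_1$ to $E'$. It remains to satisfy $E'$ and the single
inequality $(cU_1)^3\le s(U)$.

Let $\Pi$ be the set of positive solutions of $E'$ over $R$ with $U_1=1$. It is
nonempty by transfer, and it is closed under coordinatewise maxima. Suppose
that $aU_2U_3<c^3$ for all $U\in\Pi$. Taking the maximum of two points, we get
$aU_2U_3'<c^3$ for all $U,U'\in\Pi$. Thus $\alpha=\sup_\Pi U_2$ and
$\beta=\sup_\Pi U_3$ exist in $R$, and $a\alpha\beta\le c^3$. By transfer, the
same bounds hold for the solution $(1,z_2/z_1,z_3/z_1)$ over $R'$. That is,
$z_2\le\alpha z_1$ and $z_3\le\beta z_1$. Hence
\[
s=(aZ_1)Z_2Z_3\preceq(aZ_1)(\alpha Z_1)(\beta Z_1)\preceq(cZ_1)^3,
\]
a contradiction. So some $U\in\Pi$ satisfies \eqref{eq:w}, and the claim is
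proved.
\end{proof}

\subsection{Subdivisions with a bounded number of pieces}

We first treat the orthant, that is, copositive tensors of order three.

\begin{theorem}\label{thm:orthant}
For every $n$ there is an integer $N(n)$ with the following property. If a real
cubic form $F$ is non-negative on $\R^n_+$, then $\R^n_+$ is the union of at
most $N(n)$ cones that are $F$-positive and have at most $n$ generators each.
\end{theorem}

\begin{proof}
Over a real closed field, call a cone \emph{admissible} if it is $F$-positive
and is generated by at most $n$ vectors of the orthant. For fixed $N$, the
statement that $N$ admissible cones cover the orthant is a first-order
condition on the coefficients of $F$. So is the non-negativity of $F$ on the
orthant.

Suppose that no $N$ works for all real forms. By compactness, there is a cubic
form $F$ over a real closed field $R$ that is non-negative on $R^n_+$, while no
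finite family of admissible cones covers $R^n_+$. By the Hahn embedding and
transfer, we may assume that $R=\R((\Gamma))$. A second use of compactness
gives a real closed field $R'\supset R$ and a point $x\in(R')^n_+$ that lies in
no admissible cone defined over $R$. Here a cone is extended to $R'$ by keeping
its generators. In particular, $x\ne0$.

By Lemma~\ref{lm:basis}, the $R$-span of $x_1,\dots,x_n$ has a separated basis
$z=(z_1,\dots,z_r)$. Write $x=Bz$ with $B=(b_{ij})\in R^{n\times r}$, and put
$G(Z)=F(BZ)$. If the $i$th row of $B$ is nonzero, then one summand $b_{ij}z_j$
of $x_i$ is infinitely larger in absolute value than all the others. Since
$x_i\ge0$, we have $b_{ij}>0$. The inequalities
\[
r|b_{ik}|Z_k\le b_{ij}Z_j\qquad(k\ne j,\ b_{ik}\ne0)
\]
are therefore comparisons. For $Z\ge0$ they imply $(BZ)_i\ge0$. Let $E$ be the
set of these comparisons for all rows. Then $G\ge0$ at all points of $R^r_+$
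that satisfy $E$, and Lemma~\ref{lm:key} gives $G\in\Sigma_z$.

Fix a representation of $G$ as an element of $\Sigma_z$. Let $Q\subset R^r$ be
the polyhedral cone on which $BZ\ge0$ and all the linear forms of this
representation are non-negative. By Remark~\ref{rk:pos}, $Q$ is $G$-positive.
So $BQ$ is an $F$-positive polyhedral cone in $R^n_+$. The extension of $Q$ to
$R'$ contains $z$, and hence that of $BQ$ contains $x$. By Carath\'eodory's
theorem, $x$ lies in the cone spanned by at most $n$ generators of $BQ$. This
cone is admissible and defined over $R$, a contradiction.
\end{proof}

\begin{theorem}[Subdivision theorem]\label{thm:main}
There is an integer $N(n,m)$ with the following property. Let
$K\subset\R^n$ be a nonempty polyhedron given by $m$ inequalities, and let
$f\in\R_3[x]$ be bounded below on $K$. Then $K$ has a face-to-face subdivision
into at most $N(n,m)$ generalized simplices such that, in the coordinates
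\eqref{eq:P} of each piece $P$,
\begin{equation}\label{eq:Phi}
f(x)-f^*=\Phi_P(\lambda)\qquad(x\in P),
\end{equation}
where $\Phi_P$ is a cubic form with non-negative coefficients.
\end{theorem}

\begin{proof}
In this proof, ``boundedly many'' refers to a bound in terms of $n$ and $m$.
Put
\[
C=\{(t,x):t\ge0,\ Ax\ge tb\},\qquad F(t,x)=t^3\big(f(x/t)-f^*\big).
\]
The cubic form $F$ is non-negative at the points of $C$ with $t>0$. These are
dense in $C$ because $K\ne\emptyset$, so $F\ge0$ on $C$.

The cone $C$ has boundedly many generators. By Carath\'eodory's theorem, it is
the union of boundedly many linear images of $\R^{n+1}_+$. Apply
Theorem~\ref{thm:orthant} to the composition of $F$ with each of these linear
maps. This expresses $C$ as the union of boundedly many $F$-positive cones
with at most $n+1$ generators each. Each such cone is defined by boundedly
many linear inequalities.

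The corresponding hyperplanes, together with the coordinate hyperplanes, cut
$C$ into a fan of boundedly many pointed cones. Every cone of this fan lies in
one of the $F$-positive cones. Its barycentric subdivision is thus a simplicial
fan of boundedly many $F$-positive cones. Intersect this fan with $\{t=1\}$,
and scale each generator to the form $(1,p_i)$ or $(0,p_j)$. We obtain a
subdivision of $K$ into generalized simplices, and Remark~\ref{rk:pos} gives
\eqref{eq:Phi}.
\end{proof}

\begin{example}
Let $F=x_1^3+x_2^3+x_3^3-3x_1x_2x_3$. On the cone $x_1\ge x_2\ge x_3\ge0$, put
$\lambda=(x_1-x_2,x_2-x_3,x_3)$. Then
\[
F=(\lambda_1+2\lambda_2+3\lambda_3)
(\lambda_1^2+\lambda_1\lambda_2+\lambda_2^2).
\]
By symmetry, six cones suffice. In general the subdivision must be adapted to
the polynomial, since an isolated zero has to be a vertex. For instance, the
only zero of $2x_1^3+x_2^3-6x_1x_2+4$ in $\R_+^2$ is $(2^{1/3},2^{2/3})$
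\cite[Example~2.1]{BDH}. So rational data may force irrational vertices.
\end{example}

In degree four, the existence of a certificate fails \cite{Sloth}. The next
example shows that the uniform bound fails even for strictly positive
polynomials in two variables.

\begin{example}
Let $f=(x_2-x_1^2)^2+\varepsilon$ with $\varepsilon>0$. Suppose that $[0,1]^2$
is covered by $N$ triangles, on each of which $f$ is a quartic form with
non-negative coefficients in the barycentric coordinates. A point
$x=(t,t^2)$, $t\in[0,1]$, has a coordinate at least $1/3$ at some vertex $p$ of
a triangle containing it. Along $[x,p]$, no coordinate exceeds three times its
value at $x$. Hence $f\le81\varepsilon$ on this segment, and $h=x_2-x_1^2$
satisfies $|h|\le9\sqrt\varepsilon$ there. Since
\[
\tfrac12(p_1-t)^2=2h\big(\tfrac{x+p}2\big)-h(x)-h(p)\le27\sqrt\varepsilon,
\]
we get $|p_1-t|\le8\varepsilon^{1/4}$. There are at most $3N$ vertices, so
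$N\ge\varepsilon^{-1/4}/48$.
\end{example}

\section{Existence of solutions}\label{sec:exist}

From now on, except in the examples, $f\in\R_3[x]$ is bounded below on $K$. We
fix a subdivision as in Theorem~\ref{thm:main} and put $S=\Sol(K,f)$. Let
$\sigma>0$ be a lower bound for the positive coefficients of all the forms
$\Phi_P$, and let $\nu=1/(n+1)$. Every point of a piece has an index
\begin{equation}\label{eq:i0}
i_0\in V\quad\text{with}\quad\lambda_{i_0}\ge\nu.
\end{equation}

\subsection{The Frank--Wolfe theorem for cubics}

We record the short proof of the known existence theorem \cite{ABS} that the
subdivision provides.

\begin{corollary}\label{cor:FW}
The set $S$ is nonempty and is a union of faces of the subdivision.
\end{corollary}

\begin{proof}
For $i\in V$, the coefficient of $\lambda_i^3$ in $\Phi_P$ is $f(p_i)-f^*$.
Hence $f(x)-f^*\ge\nu^3(f(p_{i_0})-f^*)$. As there are finitely many vertices,
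one of them is a solution. The condition $\Phi_P(\lambda)=0$ depends only on
the support of $\lambda\ge0$, and it is preserved when the support shrinks.
This proves the second assertion.
\end{proof}

\subsection{An Eaves type theorem with finitely many rays}

Put $f_c(x)=f(x)+\langle c,x\rangle$. A cubic that is unbounded below on a
polyhedron is unbounded below on some ray \cite[Theorem~5.2]{BDH}. We show that
one finite family of rays serves for all the functions $f_c$. For quadratic
functions, compare \cite{Eaves} and \cite[Lemma~3]{MNS}.

\begin{theorem}[Eaves type theorem]\label{thm:Eaves}
There are points $y_l\in K$ and directions $u_l\in K_\infty$,
$l=1,\dots,L$, with $L\le nN(n,m)$, such that the following statements are
equivalent for every $c\in\R^n$:
\begin{description}
\item[\rm(a)] $\langle\nabla f(y_l)+c,u_l\rangle\ge0$ for $l=1,\dots,L$;
\item[\rm(b)] $\Sol(K,f_c)$ is nonempty.
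\end{description}
In particular, the vectors $c$ satisfying {\rm(b)} form a polyhedron.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:FW}, statement (b) means that $f_c$ is bounded below on
every piece $P$. Let $\Delta$ be the convex hull of the vertices of $P$. Since
$\Phi_P$ has non-negative coefficients, for $y\in\Delta$ and $\lambda_j\ge0$ we
have
\[
f_c\Big(y+\sum_{j\in W}\lambda_jp_j\Big)-f_c(y)\ge
\sum_{j\in W}\big(f_c(y+\lambda_jp_j)-f_c(y)\big).
\]
So $f_c$ is bounded below on $P$ if and only if it is bounded below on each set
$\Delta+\R_+p_j$, $j\in W$. On such a set,
\begin{equation}\label{eq:ray}
f_c(y+tp_j)-f_c(y)=at^3+h(y)t^2+\langle\nabla f(y)+c,p_j\rangle\,t,
\end{equation}
where $a\ge0$, and $h$ is affine and non-negative on $\Delta$. Neither $a$ nor
$h$ depends on $c$. If $a>0$, or if $h>0$ on $\Delta$, then \eqref{eq:ray} is
bounded below for every $c$.

Otherwise, $a=0$ and $\Delta_0=\{y\in\Delta:h(y)=0\}$ is nonempty. Let $y_0$
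minimize $\langle\nabla f(y),p_j\rangle$ over $\Delta_0$. The inequality
$\langle\nabla f(y_0)+c,p_j\rangle\ge0$ is clearly necessary for \eqref{eq:ray}
to be bounded below. Conversely, suppose that it holds. By Hoffman's bound and
the Lipschitz continuity of $\nabla f$ on $\Delta$, there is $M$ with
$\langle\nabla f(y)+c,p_j\rangle\ge-Mh(y)$ on $\Delta$. Then \eqref{eq:ray} is
at least $h(y)(t^2-Mt)$, which is bounded below. Thus each pair $(P,j)$
contributes at most one inequality to (a).
\end{proof}

\begin{example}
Consider the quartic $f=(x_1^2+x_2^2-x_3^2)^2$ on $K=\{x_3\ge0\}$. It vanishes
on the boundary of the self-dual cone
$\mathcal L=\{x:x_3\ge(x_1^2+x_2^2)^{1/2}\}$. If $c\notin\mathcal L$, then
$f_c$ is unbounded below. If $c$ is interior to $\mathcal L$, then $f_c$ is
coercive on $K$. So the vectors $c$ satisfying (b) do not form a polyhedron.
\end{example}

\section{Error bounds and stability of the solution map}\label{sec:stab}

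\subsection{The exact exponent of the error bound}

For $\bar x\in S$ and $y\in K\setminus S$, the polynomial
$t\mapsto f(\bar x+t(y-\bar x))-f^*$ is nonzero, has degree at most three, and
vanishes at $0$. Let
\[
\kappa\in\{1,2,3\}
\]
be the largest order of vanishing at $0$ among all these polynomials. If
$S=K$, put $\kappa=1$.

\begin{theorem}[Error bound]\label{thm:EB}
There are $C>0$ and $e_0>0$ with the following property. For every $x\in K$
with $e:=f(x)-f^*\le e_0$, there is $x'\in S$ such that
\begin{equation}\label{eq:EB}
\|x-x'\|^\kappa\le Ce\qquad\text{and}\qquad
\langle\nabla f(x),x-x'\rangle\ge e/2.
\end{equation}
In particular, $d(x,S)=O(e^{1/3})$ on this sublevel set, even if it is
unbounded. If $S\ne K$, then no bound $d(x,S)=O(e^\theta)$ with
$\theta>1/\kappa$ holds there.
\end{theorem}

\begin{proof}
We may assume that $e>0$. Put $\tau=(e/(\sigma\nu^3))^{1/\kappa}$, and choose
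$e_0\le1$ so small that $\tau\le\nu^2/6$. Let $x$ have coordinates $\lambda$ in
a piece $P$, write $\Phi=\Phi_P$, and take $i_0$ as in \eqref{eq:i0}. Since
$e<\sigma\nu^3$, the monomial $\lambda_{i_0}^3$ does not occur in $\Phi$. Hence
$p_{i_0}\in S$. The set $I=\{i:\lambda_i>\tau\}$ contains $i_0$.

We claim that every monomial of $\Phi$ involves an index outside $I$. Suppose
not, and take $y\in P$ whose coordinates have support exactly $I$. Then
$y\notin S$. Consider the segment $p_{i_0}+t(y-p_{i_0})$. A monomial supported
in $I$, of degree $k$ in the variables other than $\lambda_{i_0}$, contributes
a positive multiple of $t^k$ plus terms of higher order. The other monomials
vanish on the segment. By the definition of $\kappa$, some monomial supported
in $I$ therefore has $1\le k\le\kappa$. Its contribution to $\Phi(\lambda)$
exceeds
\[
\sigma\nu^{3-k}\tau^k\ge\sigma\nu^3\tau^\kappa=e,
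\]
which is impossible. The claim is proved.

Let $\rho=\sum_{i\in V\setminus I}\lambda_i$, so that $\rho\le n\tau$. Define
$x'\in P$ by setting the coordinates outside $I$ to zero and adding $\rho$ to
$\lambda_{i_0}$. By the claim, $x'\in S$. Moreover,
\[
\|x-x'\|=\Big\|\sum_{i\notin I}\lambda_ip_i-\rho p_{i_0}\Big\|
\le2n\tau\max_i\|p_i\|,
\]
which gives the first inequality in \eqref{eq:EB}. The claim also yields
$\sum_{i\notin I}\lambda_i\partial_i\Phi(\lambda)\ge e$, while
$\lambda_{i_0}\partial_{i_0}\Phi(\lambda)\le3e$. Hence
\[
\langle\nabla f(x),x-x'\rangle
=\sum_{i\notin I}\lambda_i\partial_i\Phi(\lambda)
-\rho\,\partial_{i_0}\Phi(\lambda)
\ge e-\frac{3n\tau}{\nu}\,e\ge\frac e2 .
\]

For the last assertion, take a segment $x_t=\bar x+t(y-\bar x)$ along which the
order is $\kappa$. Then $x_t\notin S$ for small $t>0$. By
Corollary~\ref{cor:FW}, $S$ is a finite union of polyhedra. Each of them either
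misses $\bar x$, or has a defining inequality that is active at $\bar x$ and is
violated by $x_t$ at a linear rate. So $d(x_t,S)$ is at least a positive
multiple of $t$ for small $t$, whereas $f(x_t)-f^*=O(t^\kappa)$.
\end{proof}

Let $N_K(x)$ denote the normal cone of $K$ at $x$.

\begin{corollary}[Gradient inequality]\label{cor:KL}
Let $g\in\R_3[x]$, and let $\bar x$ be a local minimizer of $g$ on $K$. Then
there is $C'>0$ such that, for all $x\in K$ near $\bar x$,
\[
\big(g(x)-g(\bar x)\big)^{2/3}\le C'\,d\big(0,\nabla g(x)+N_K(x)\big).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:EB} to $g$ on the intersection of $K$ with a small cube
centered at $\bar x$. Here $e=g(x)-g(\bar x)$. For $\xi\in N_K(x)$ we have
$\langle\xi,x-x'\rangle\ge0$. Thus $e/2\le\|\nabla g(x)+\xi\|\,\|x-x'\|$, and
$\|x-x'\|=O(e^{1/3})$.
\end{proof}

The next example shows that the corollary does not extend to all critical
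points of a cubic.

\begin{example}
For $n\ge2$, let $g(x,y)=\sum_{i<n}y_i(x_{i+1}-x_i^2)+x_n^3$ on $\R^{2n-1}$.
Consider the curve given by $x_i=t^{2^{i-1}}$, $y_{n-1}=-3x_n^2$, and
$y_{i-1}=2x_iy_i$ for $1<i<n$. It tends to the origin as $t\downarrow0$. Along
it, $g=t^D$ with $D=3\cdot2^{n-1}$, and all partial derivatives vanish except
the one in $x_1$. Hence $\|\nabla g\|=Dg^{1-1/D}$ on the curve.
\end{example}

\subsection{Sharp upper-H\"older stability}

Put $H=1$ if $\kappa\le2$, and $H=1/2$ if $\kappa=3$. Since the perturbations
below are small, both theorems always hold with the exponent $1/2$. The first
one identifies an explicit exponent in the stability theorem of \cite{Hieu} for
cubic problems over polyhedra. It also allows the constraints to move. Write
$K(b')=\{x:Ax\ge b'\}$.

\begin{theorem}\label{thm:reg}
Assume that $\OP(K,f)$ is regular. Then there are $\ell>0$ and
$\varepsilon>0$ such that
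\[
\Sol(K(b'),g)\subset\Sol(K,f)+\ell\big(\|g-f\|+\|b'-b\|\big)^H\,\Bo
\]
for all $g\in\R_3[x]$ and $b'\in\R^m$ with $\|g-f\|+\|b'-b\|<\varepsilon$.
\end{theorem}

\begin{proof}
Otherwise there are $g^k$, $b^k$ and $x^k\in\Sol(K(b^k),g^k)$ such that
\begin{equation}\label{eq:contra}
\delta_k:=\|g^k-f\|+\|b^k-b\|\to0,\qquad d(x^k,S)>k\delta_k^H.
\end{equation}
Fix $\bar x\in S$. By Hoffman's bound, there are points $y^k\in K(b^k)$ with
$y^k\to\bar x$. Hence
\begin{equation}\label{eq:limsup}
g^k(x^k)\le g^k(y^k)\to f^*.
\end{equation}

The sequence $\{x^k\}$ is bounded, by the normalization argument of
\cite{Hieu}. Indeed, suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to u$
along a subsequence. Then $u\in K_\infty\setminus\{0\}$, and dividing
\eqref{eq:limsup} by $\|x^k\|^3$ gives $f_3(u)\le0$. This contradicts
Remark~\ref{rk:reg}. After passing to a subsequence, we may assume that
$x^k\to x^0$ and that the set $J$ of constraints of $K(b^k)$ active at $x^k$
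does not depend on $k$. By \eqref{eq:limsup}, $x^0\in S$.

The face $\{x\in K:A_Jx=b_J\}$ contains $x^0$, and $x^k$ violates its defining
system by $O(\delta_k)$. Hoffman's bound gives a point $u^k$ in this face with
$\|u^k-x^k\|=O(\delta_k)$. Since $f(u^k)\to f^*$, Theorem~\ref{thm:EB}
provides, for large $k$, a point $w^k\in S$ such that $r_k=\|u^k-w^k\|$
satisfies
\begin{equation}\label{eq:rk}
r_k^\kappa\le2C\langle\nabla f(u^k),u^k-w^k\rangle.
\end{equation}
By the Karush--Kuhn--Tucker conditions, $\nabla g^k(x^k)=A_J^T\eta^k$ with
$\eta^k\ge0$. Therefore
\[
\langle\nabla g^k(x^k),u^k-w^k\rangle=\langle\eta^k,b_J-A_Jw^k\rangle\le0.
\]
As $\|\nabla f(u^k)-\nabla g^k(x^k)\|=O(\delta_k)$, inequality \eqref{eq:rk}
yields $r_k^\kappa=O(\delta_kr_k)$. If $\kappa=1$, then $r_k=0$ for large $k$.
Otherwise $r_k=O(\delta_k^{1/(\kappa-1)})$. In all cases,
\[
d(x^k,S)\le\|x^k-u^k\|+r_k=O(\delta_k^H),
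\]
which contradicts \eqref{eq:contra}.
\end{proof}

For linear perturbations, the regularity condition can be removed. The
solution set may then be unbounded.

\begin{theorem}\label{thm:lin}
There are $\ell>0$ and $\varepsilon>0$ such that
\[
\Sol(K,f_c)\subset\Sol(K,f)+\ell\|c\|^H\,\Bo
\qquad\text{whenever }\|c\|<\varepsilon.
\]
\end{theorem}

\begin{proof}
Let $x\in\Sol(K,f_c)$ and $e=f(x)-f^*$. Let $\lambda$ be the coordinates of $x$
in a piece $P$, and take $i_0$ as in \eqref{eq:i0}. Fix $j\in W$. If a monomial
$\lambda_{i_0}^{3-k}\lambda_j^k$ with $k\ge1$ occurs in $\Phi_P$, then
$\lambda_j\le\max\{1,e/(\sigma\nu^2)\}$. If none occurs, then $f$ is constant
on the ray $p_{i_0}+\R_+p_j$. In that case $\langle c,p_j\rangle\ge0$, because
$f_c$ is bounded below. It follows that
\[
\langle c,x\rangle\ge-C_1\|c\|(1+e),
\]
where $C_1$ does not depend on $c$ or $x$. Comparing $x$ with a fixed
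$\bar x\in S$, we obtain
$e\le\langle c,\bar x-x\rangle\le(C_1+\|\bar x\|)\|c\|(1+e)$. So $e\le e_0$ if
$\varepsilon$ is small enough.

Now take $x'\in S$ as in Theorem~\ref{thm:EB}. Since $f_c(x)\le f_c(x')$,
\[
\|x-x'\|^\kappa\le Ce\le C\langle c,x'-x\rangle\le C\|c\|\,\|x-x'\|.
\]
If $\kappa=1$, this gives $x=x'$ once $C\varepsilon<1$. Otherwise it gives
$\|x-x'\|\le(C\|c\|)^{1/(\kappa-1)}$.
\end{proof}

The last two examples show that the exponents are sharp and that the degree
cannot be raised.

\begin{example}
Let $f(x)=x^3$ and $K=\R_+$. The problem is regular, and $S=\{0\}$. For
$\varepsilon>0$, the minimizer of $x^3-\varepsilon x$ is
$(\varepsilon/3)^{1/2}$. So the exponent $1/2$ in Theorems~\ref{thm:reg}
and~\ref{thm:lin} cannot be increased. The same function shows that the
exponents $1/3$ in Theorem~\ref{thm:EB} and $2/3$ in Corollary~\ref{cor:KL} are
sharp.
\end{example}

\begin{example}
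The following quartic is a variant of a standard example \cite{Kollar}. Let
\[
f(x)=\sum_{i=1}^{n-1}(x_{i+1}-x_i^2)^2+x_n^4,\qquad K=\R^n.
\]
Its leading form is $\sum_ix_i^4$, so the problem is regular in the sense of
\cite{Hieu}, and $S=\{0\}$. On the curve $x_i=t^{2^{i-1}}$ we have $f=t^D$ with
$D=2^{n+1}$. Thus no error bound holds with an exponent above $2^{-n-1}$.

Given $\varepsilon>0$, take $t=(\varepsilon/2)^{1/(D-1)}$. The function
$f-\varepsilon x_1$ has the value $-\varepsilon t/2$ at the corresponding point
of the curve. Since $f\ge0$, each of its minimizers has $x_1\ge t/2$. So the
stability exponent is at most $1/(2^{n+1}-1)$. Corollary~\ref{cor:KL} already
fails for $n=1$.
\end{example}

\section*{Perspectives}

The least admissible $N(n)$ in Theorem~\ref{thm:orthant} is computable, since
the validity of each candidate is a sentence of the decidable theory of real
closed fields. Our proof gives no useful estimate of its growth. It would be
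interesting to know whether $N(n)\le2^{n^{O(1)}}$, and whether a practical
branching rule can produce a subdivision of bounded size. The constants in
Section~\ref{sec:stab} depend on $f$, and relating them to a natural condition
number is another open task.

\end{document}
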